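# Exact Limits on Activation Precision for Wide Gaussian Networks Executed Layer by Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of numerical precision usually fix a number format and bound its error. We ask what the best possible format can do. We consider fully connected networks with Gaussian weights and inputs and a Lipschitz activation, at fixed depth and width $n\to\infty$. For these we determine exactly the least output error attainable with a given number of bits per activation. The minimum is over all implementations in which each stage reads the previous stage's message, its own weight matrix, and $o(n^2)$ bits of calibration data. The answer is a scalar recursion. It also gives the least mismatch probability for a centered Gaussian output layer that calibration has not seen.

In this limit, a ReLU network of depth $L$ needs $\frac12\log_2L+O(1)$ bits at uniform precision, and $\frac14\log_2L+O(1)$ bits on average at mixed precision. We also treat uncalibrated residual networks with Gaussian projections and unit-norm Lipschitz branches. At every width, their activations need $\Theta(\log L)$ bits, while $O(1)$ bits per projection weight suffice.

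## 1. Introduction

The cost of running a neural network depends heavily on how many bits pass from one layer to the next. Fixed-point rounding is one way to spend those bits. Per-channel scaling, random rotations, vector quantization and error feedback are others. An analysis of one such method cannot tell a designer how much a better method might save.

Answering that question requires a lower bound valid for every method. Such a bound is difficult for a deep network, because the message between two layers need not be an approximate activation vector. It may describe several candidate vectors, or carry information meant for a much later layer. This paper proves such a bound for the standard random network model and shows that it is attained.

### 1.1. Related Work

Sakr, Kim and Shanbhag (2017) bounded the *mismatch probability*, the probability that a fixed-point network and its floating-point original decide differently. They model rounding as independent noise and linearize the network, so that back-propagated noise gains determine the precision. They find that weights typically need at least as many bits as activations. Lin et al. (2016) allocate bits using a related noise model. These works give sufficient precisions for one format.

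Later studies of depth also concern specified quantizers. Blumenfeld et al. (2019) apply the wide-network correlation recursion (Poole et al., 2016; Daniely et al., 2016) to staircase activations. Soltanalian (2026) gives sufficient activation precisions with and without error feedback. Tarawneh (2026) predicts and measures depth laws for trained networks.

Limits valid for all codes have been studied for linear computations. Ordentlich and Polyanskiy (2024) determine the optimal distortion of one Gaussian matrix product. Cuff et al. (2009) give inner and outer bounds for coding through a relay, and Yang et al. (2017) show how distortion accumulates when a linear function is computed over many hops. Braverman et al. (2020) prove logarithmic memory lower bounds for tracking sums of random signs. We know of no earlier exact solution for a cascade of nonlinear layers.

Several of our tools are borrowed. The one-layer problem combines remote source coding (Wolf and Ziv, 1970) with conditional source coding (Gray, 1972; Wyner, 1978). Our resampling of executions resembles dependent random choice (Fox and Sudakov, 2011). Testing many inputs to overcome precomputed advice is a technique from cryptography (see Chung et al., 2020).

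### 1.2. Contributions

- For wide Gaussian networks executed layer by layer with $o(n^2)$ calibration bits, we find the *exact least distortion*. The result holds for every Lipschitz activation, fixed depth and bit allocation (Theorem 1).
- In the same model, we find the *exact least mismatch probability* for a centered Gaussian output layer hidden from calibration (Theorem 2).
- For three activations, we determine how this limiting precision *grows with depth*, up to an additive constant (Theorem 3).
- For a class of uncalibrated Gaussian residual networks, we show that *activations need unboundedly more bits than weights* as depth grows (Theorem 4).

Complete proofs are in the supplementary section.

## 2. Layer-by-Layer Implementations

### 2.1. Networks and Accuracy

Logarithms are in base 2 unless written $\ln$, and $|\cdot|$ is the Euclidean norm. Let $\phi$ be nonconstant and $\Lambda$-Lipschitz, scaled so that $\mathbb E\phi(Z)^2=1$ for standard normal $Z$. The reference network is
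$$h_0=x\sim\mathcal N(0,I_n),\qquad h_\ell=\phi\big(W_\ell h_{\ell-1}/\sqrt n\big),\quad \ell=1,\dots,L. \tag{1}$$
The $n\times n$ matrices $W_\ell$ have independent standard normal entries. The *distortion* of an estimate $\hat h$ is $|h_L-\hat h|^2/n$.

For classification into $M$ classes, let $\Theta$ be an independent $M\times n$ standard Gaussian matrix. The reference decision is
$$\hat Y_{fl}=\arg\max_j\big(\Theta(h_L-\mathbb E_xh_L)\big)_j .$$
The centering acts as a bias that balances the classes. The mismatch probability $p_m$ is the probability that an implementation's decision differs from $\hat Y_{fl}$. All probabilities include the draw of the weights.

### 2.2. Implementations

An *implementation with precisions* $B_1,\dots,B_L\ge0$ consists, for each $n$, of the following.

1. A random seed $R$, independent of the network and the input.
2. A calibration string $A$ of $o(n^2)$ bits, computed from $(W_1,\dots,W_L,R)$.
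3. Messages $S_0=x$ and $S_\ell=F_\ell(S_{\ell-1},W_\ell,A,R)$, where $S_\ell$ takes at most $2^{nB_\ell}$ values for $\ell\ge1$.
4. An estimate $\hat h$ computed from $(S_L,A,R)$, or a decision computed from $(S_L,A,R,\Theta)$.

All maps are arbitrary measurable functions. Anything carried between layers, including an error-feedback register, counts as part of the message. Each stage sees its weights exactly, so our lower bounds also hold if it quantizes them. Calibration can hold per-channel scales, clipping thresholds and low-rank corrections.

Some limit on calibration is necessary. With order $n^2$ bits it can hold an approximate copy of every layer, and the first stage can then run the whole network. The matrix $\Theta$ is withheld because it is small enough to be stored in this way. The model does not cover retraining, or fitting all $n^2$ entries of a layer to statistics of other layers.

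### 2.3. Setup

Let $\kappa(c)=\mathbb E\phi(Z)\phi(Z')$ for standard normals with correlation $c\in[0,1]$. Put
$$\Delta(d)=1-\kappa(1-d),\qquad v_0=1,\qquad v_\ell=\Delta(v_{\ell-1}).$$
By the Hermite expansion of $\phi$, the function $\Delta$ is strictly increasing and concave, with $\Delta(0)=0$. The number $v_\ell>0$ is the limiting variance of $h_\ell$ over inputs, per coordinate.

For $0\le d\le v\le1$, take independent standard normals $V,U,\xi$ and write
$$Z=\sqrt{1-v}\,V+\sqrt{v-d}\,U+\sqrt d\,\xi. \tag{2}$$
This splits a pre-activation into a part common to all inputs, a part the stage can compute, and a part already lost. Define
$$\Phi(v,d,B)=\inf\Big\{\mathbb E\big(\phi(Z)-\hat Y\big)^2:\ \xi\text{ is independent of }(V,U,\hat Y),\ I(U;\hat Y\mid V)\le B\Big\}. \tag{3}$$
With $Y=\mathbb E[\phi(Z)\mid V,U]$, the objective equals $\Delta(d)+\mathbb E(Y-\hat Y)^2$. Finally, set
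$$d_0=0,\qquad d_\ell=\Phi(v_{\ell-1},d_{\ell-1},B_\ell). \tag{4}$$
The choice $\hat Y=\mathbb E[\phi(Z)\mid V]$ shows that $d_\ell\le v_\ell$, so the recursion is well defined.

## 3. Limits on Distortion and Mismatch Probability

### 3.1. Least Distortion

Our main result is that the recursion (4) is the exact limit.

**Theorem 1.** *Fix $\phi$, $L$ and $B_1,\dots,B_L$ in the model of Section 2, and let $n\to\infty$.*

*(i) For every implementation and every $\delta>0$,*
$$\Pr\big\{|h_L-\hat h|^2/n\le d_L-\delta\big\}\to0 .$$

*(ii) Some implementation with $O(n\log n)$ calibration bits has $|h_L-\hat h|^2/n\to d_L$ in probability.*

*Proof idea (details in Sections B and C).* Resample many executions of the first $L-1$ layers that look identical to stage $L$. That stage gives them all the same output. By Ramsey's theorem, some of their activation vectors form a nearly regular simplex.

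If the simplex is small, its center estimates $h_{L-1}$ better than induction allows. If it is large, a fresh Gaussian layer maps it to the source in (3), and rate-distortion theory applies. Calibration spoils the freshness of $W_L$. We overcome this by running the argument on many inputs at once. □

Part (i) is a strong converse: an implementation cannot beat $d_L$ even on a small constant fraction of inputs.

The optimal implementation is greedy. Each stage smooths its activation function with a Gaussian whose variance is the inherited error. It then encodes the result for least squared error, given the calibrated channel means. Reserving bits for error feedback or for later layers gains nothing in the limit.

### 3.2. Least Mismatch Probability

For independent $U,\xi\sim\mathcal N(0,I_M)$, define
$$P_M(r)=\Pr\big\{\arg\max U\ne\arg\max\big(\sqrt{1-r}\,U+\sqrt r\,\xi\big)\big\}.$$

**Theorem 2.** *In the setting of Theorem 1, with $M$ fixed, every implementation satisfies $\liminf p_m\ge P_M(d_L/v_L)$, and some implementation attains this limit. For two classes the limit is*
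$$p_m^*=\frac1\pi\arcsin\sqrt{d_L/v_L}. \tag{5}$$

*Proof idea (details in Section D).* Resample executions that share the final message and divide them into nearly regular simplices. Theorem 1 bounds their size from below. On each simplex, no decision rule does better than a plurality vote. □

For ReLU at fixed depth and uniform precision $B$, inequality (10) below gives $d_L=\Theta(16^{-B})$, and hence $p_m^*=\Theta(4^{-B})$. The Chernoff analysis of Sakr et al. (2017) gives doubly exponential decay for an input of fixed margin. In the present model, no implementation retains that decay after averaging over inputs.

## 4. Precision versus Depth

### 4.1. Fully Connected Networks

We now solve the recursion, up to constants, for three activations. The limit $n\to\infty$ is taken before $L$ grows. Put $\chi=\pi/(\pi-1)$.

| Activation | $\beta$ | Gain $G_\ell$ | Least uniform precision | Least average precision |
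|---|---|---|---|---|
| Identity | $4$ | $1$ | $\frac12\log L$ | $\frac12\log L$ |
| ReLU, $\sqrt2\,z_+$ | $16$ | $(L/\ell)^2$ | $\frac12\log L$ | $\frac14\log L$ |
| Centered ReLU, $\sqrt\chi\,(\sqrt2\,z_+-\pi^{-1/2})$ | $16$ | $\chi^{L-\ell}$ | $\frac L4\log\chi$ | $\frac L8\log\chi+\frac14\log L$ |

*Table 1: Bits per activation for a fixed two-class mismatch target, up to an additive constant.*

**Theorem 3.** *Fix $p\in(0,\frac12)$ and a row of Table 1. There are constants $c,C>0$, depending only on $p$, such that the limit (5) satisfies*
$$\sum_{\ell=1}^LG_\ell\beta^{-B_\ell}\le c\ \Longrightarrow\ p_m^*\le p\ \Longrightarrow\ \sum_{\ell=1}^LG_\ell\beta^{-B_\ell}\le C. \tag{6}$$
*The least uniform and average precisions with $p_m^*\le p$ are those in the table, up to $O_p(1)$.*

*Proof idea (details in Section E).* The identity $z=z_+-(-z)_+$ shows that encoding a ReLU output costs about half as many bits as encoding its input. This gives $\beta=16$. Iterating $\Delta$ gives the gains. □

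Condition (6) has the form of a noise-gain budget. Here such a budget is necessary as well as sufficient, and it assumes neither independent rounding errors nor linearization.

### 4.2. Residual Networks

Consider now
$$h_0=x\sim\mathcal N(0,I_n),\qquad h_\ell=h_{\ell-1}+W_\ell\,u_\ell(h_{\ell-1})/\sqrt L. \tag{7}$$
Here $u_\ell$ is any fixed measurable map into the unit sphere of $\mathbb R^k$, and the $W_\ell$ are independent $n\times k$ standard Gaussian matrices. We allow no calibration in this subsection. We do allow variable-length messages, and measure precision by
$$\bar B=\frac1{nL}\sum_{\ell=1}^L H(S_\ell\mid R).$$

**Theorem 4.** *Let $n,k,L\ge1$ and $0<\varepsilon<1$. Every uncalibrated implementation of (7) with $\mathbb E|h_L-\hat h|^2\le\varepsilon n$ has*
$$\bar B\ge\frac{1-\varepsilon}{2}\log L-2 .$$
*If each $u_\ell$ is $\Lambda/\sqrt n$-Lipschitz, this error is attained with $\bar B\le\frac12\log L+O_{\varepsilon,\Lambda}(1)$ and $O_{\varepsilon,\Lambda}(1)$ bits per entry of $W_\ell$.*

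*Proof idea (details in Section F).* Following Braverman et al. (2020), we split the information in a message among earlier layers. On average, an accurate message holds about $(1-\varepsilon)n/(2T)$ nats on the layer $T$ steps back. Summing over $T$ gives the logarithm. □

For these networks the usual ordering of weight and activation precision is reversed. Weight errors are damped by the factor $1/\sqrt L$. Errors in the residual stream are not, and no recoding of the stream avoids the logarithmic cost.

## 5. Conclusion

For wide Gaussian networks executed layer by layer, one scalar recursion gives the exact trade-off between activation precision and accuracy. No number format and no calibration of $o(n^2)$ bits improves on it.

The results concern random weights, and Theorems 1–3 are asymptotic in the width. The optimal codes are not claimed to be efficient. The exact joint trade-off with weight precision remains open, as does the case in which calibration sees the output layer.

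## Supplementary Section

We use the following standard facts.

- A $\lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\lambda^2$. It deviates from its mean by $t$, in a given direction, with probability at most $e^{-t^2/2\lambda^2}$.
- Positive semidefinite matrices satisfy $\|\Gamma^{1/2}-\Gamma_0^{1/2}\|_F^2\le\|\Gamma-\Gamma_0\|_*$, where $\|\cdot\|_*$ is the trace norm (Powers and Størmer, 1970).
- The distortion-rate function of a standard normal variable is $4^{-B}$.
- Let $(V_j,Y_j)_{j\le n}$ be i.i.d. real pairs with $\mathbb EY^2<\infty$, and let the $V_j$ be known to encoder and decoder. There are codes with at most $2^{nB}$ messages whose mean squared error per coordinate tends to $\inf\{\mathbb E(Y-\hat Y)^2:I(Y;\hat Y\mid V)\le B\}$ (Gray, 1972; Wyner, 1978).

Limits of random variables are in probability.

### A. Four Lemmas

Let $[\cdot]$ round each coordinate to the nearest point of $n^{-2}\mathbb Z\cap[-n,n]$. Define
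$$\mu_\ell=\big[\mathbb E_xh_\ell/\sqrt n\big],\qquad b_\ell=[W_\ell\mu_{\ell-1}],\qquad g_\ell(x)=h_\ell(x)/\sqrt n-\mu_\ell .$$
The vectors $\mu_\ell$ and $b_\ell$ can be stored in $O(n\log n)$ bits.

**Lemma 1.**

*(a) $|\mu_\ell|^2\to1-v_\ell$ and $|g_\ell(x)|^2\to v_\ell$. Also $\langle g_\ell(x),\nu\rangle\to0$ for any unit vector $\nu$ determined by the weights.*

*(b) There is a constant $C$ such that, for $N\le n$ independent inputs, the matrix with columns $g_\ell(x^i)$ has operator norm at most $C$ with probability tending to one.*

*(c) $|W_\ell\mu_{\ell-1}-b_\ell|\to0$. The empirical law of the coordinates of $b_\ell$ tends to $\mathcal N(0,1-v_{\ell-1})$ in quadratic Wasserstein distance.*

*Proof.* With probability tending to one, all $\|W_j\|\le3\sqrt n$. Condition on such weights. Then $g^\circ=(h_\ell-\mathbb E_xh_\ell)/\sqrt n$ is $\lambda/\sqrt n$-Lipschitz in $x$, with $\lambda=(3\Lambda)^\ell$.

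For unit vectors $\nu\in\mathbb R^n$ and $w\in\mathbb R^N$, the sum $\sum_iw_i\langle\nu,g^\circ(x^i)\rangle$ is centered and $\lambda/\sqrt n$-Lipschitz. It exceeds $4\lambda$ with probability at most $e^{-8n}$. A union bound over $\frac14$-nets of the two spheres, containing at most $9^{2n}$ pairs, proves (b) for $g^\circ$.

The covariance of $g^\circ$ is at most $(\lambda^2/n)I$. So $|g^\circ|$ is bounded in probability, $\langle g^\circ,\nu\rangle\to0$, and $\langle g^\circ(x),g^\circ(x')\rangle\to0$ for independent inputs. Applying the law of large numbers to the rows of each layer in turn gives
$$|h_\ell(x)|^2/n\to1,\qquad\langle h_\ell(x),h_\ell(x')\rangle/n\to1-v_\ell .$$
Expanding both expressions around $\mathbb E_xh_\ell$ proves (a) before rounding. Rounding moves the mean by at most $n^{-3/2}$ with probability tending to one, which preserves (a) and (b).

Given the earlier weights, $W_\ell\mu_{\ell-1}$ has i.i.d. $\mathcal N(0,|\mu_{\ell-1}|^2)$ coordinates. This proves (c). □

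**Lemma 2.** *If $s,d\in[0,v]$, $\theta\ge0$ and $s\ge d-\theta$, then $\sqrt{\Phi(v,s,B)}\ge\sqrt{\Phi(v,d,B)}-\Lambda\sqrt{2\theta}$.*

*Proof.* Take $(V,U,\xi,\hat Y)$ admissible for $s$. If $s<d$, use the same variables for $d$. This moves $Z$ by at most $\sqrt{2\theta}$ in $L^2$.

If $s>d$, write $\sqrt s\,\xi=\sqrt{s-d}\,\xi'+\sqrt d\,\xi''$, with $\xi',\xi''$ independent standard normals that are independent of $(V,U,\hat Y)$. Define $U'$ by $\sqrt{v-d}\,U'=\sqrt{v-s}\,U+\sqrt{s-d}\,\xi'$. Then $Z$ is unchanged and $I(U';\hat Y\mid V)\le I(U;\hat Y\mid V)$. So $(V,U',\xi'',\hat Y)$ is admissible for $d$ with the same error. □

Fix $v\in(0,1]$, $m\ge2$ and $\zeta\in(0,1)$. Call $m$ vectors *regular with spread* $s\in[0,v]$ if their Gram matrix is entrywise within $\zeta$ of
$$\Gamma_s=(v-s)\mathbf 1\mathbf 1^\top+sI .$$

**Lemma 3.** *There is $K_0(m,\zeta)$ such that any $K_0$ vectors with squared norms within $\zeta/2$ of $v$ contain a regular $m$-set. In a regular set with spread $s$, each vector has squared distance at most $s+\frac1{m-1}+4\zeta$ from the mean of the others.*

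*Proof.* Cover $[-2,2]$ by intervals of length $\zeta/2$, and color each pair by the interval containing its inner product. Ramsey's theorem gives a monochromatic set of size at least $\max(m,1+4/\zeta)$. The squared norm of its sum is nonnegative, so one of its inner products lies in $[-\zeta/2,v+\zeta/2]$. Take $v-s$ to be the point of $[0,v]$ nearest to that inner product.

The squared distance is the quadratic form of the Gram matrix at a vector of $\ell_1$-norm 2. For $\Gamma_s$ it equals $s+s/(m-1)$, and the perturbation adds at most $4\zeta$. □

**Lemma 4.** *Let $g_1,\dots,g_m$ be regular with spread $s$. Let the empirical law of $b\in\mathbb R^n$ be within Wasserstein distance $\zeta$ of $\mathcal N(0,1-v)$. For $\mathcal C\subset\mathbb R^n$ of size at most $2^{nB}$, put*
$$f(W)=\min_{y\in\mathcal C}\Big(\frac1{mn}\sum_{k=1}^m|\phi(b+Wg_k)-y|^2\Big)^{1/2}.$$
*For a standard Gaussian matrix $W$,*
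$$\mathbb Ef\ge\sqrt{\Phi(v,s,B)}-\Lambda\Big(\zeta+\frac2{\sqrt m}+(\zeta\sqrt m)^{1/2}+\sqrt{2/n}\Big).$$

*Proof.* The function $f$ is $\Lambda\sqrt{2/n}$-Lipschitz, so $\mathbb Ef\ge\|f\|_{L^2}-\Lambda\sqrt{2/n}$.

The rows of $(Wg_1,\dots,Wg_m)$ are i.i.d. $\mathcal N(0,\Gamma)$, where $\Gamma$ is the Gram matrix. We have $\|\Gamma^{1/2}-\Gamma_s^{1/2}\|_F^2\le m^{3/2}\zeta$. So we may replace $Wg_k$ by $\sqrt{v-s}\,U+\sqrt s\,\xi_k$, with independent standard Gaussian vectors $U,\xi_1,\dots,\xi_m$. This changes $\|f\|_{L^2}$ by at most $\Lambda(\zeta\sqrt m)^{1/2}$.

Let $T_k=\phi(b+\sqrt{v-s}\,U+\sqrt s\,\xi_k)$, with average $\bar T$, and let $Y=\mathbb E[T_1\mid U]$. Put
$$\sigma^2=\mathbb E|T_1-Y|^2/n\le\Lambda^2,\qquad\tau^2=\mathbb E\,\mathrm{dist}(Y,\mathcal C)^2/n .$$
After the replacement,
$$\|f\|_{L^2}^2=\mathbb E\,\mathrm{dist}(\bar T,\mathcal C)^2/n+(1-1/m)\sigma^2 .$$
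Since $\mathbb E|\bar T-Y|^2/n=\sigma^2/m$, the triangle inequality gives $\|f\|_{L^2}\ge\sqrt{\tau^2+\sigma^2}-2\Lambda/\sqrt m$.

Let $y=y(U)$ be the codeword nearest to $Y$, so that $\tau^2+\sigma^2=\mathbb E|T_1-y|^2/n$. Independently of the Gaussian vectors, choose a uniform coordinate $J$ and a standard normal $V$, coupled so that $\|b_J-\sqrt{1-v}\,V\|_{L^2}\le\zeta$. Since $U_J$ is independent of $(V,J)$,
$$I(U_J;y_J\mid V)\le I(U_J;y_J\mid V,J)=\frac1n\sum_jI(U_j;y_j)\le\frac{H(y)}n\le B .$$
Thus $(V,U_J,\xi_{1,J},y_J)$ is admissible in (3). It follows that $\sqrt{\tau^2+\sigma^2}\ge\sqrt{\Phi(v,s,B)}-\Lambda\zeta$. □

### B. Proof of Theorem 1(i)

We use induction on $L$. The argument includes the base case $L=1$. Call an execution *successful* if $|h_L-\hat h|/\sqrt n\le\sqrt{d_L}-\delta$. Suppose that, for some $\delta,\eta>0$, success has probability at least $\eta$ along a subsequence of widths. For each such width, fix a seed that retains this probability.

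Write $W=W_L$, $v=v_{L-1}$, $d=d_{L-1}$, $\mu=\mu_{L-1}$ and $b=b_L$. Append $\mu$ and $b$ to $A$. Then $A$ has at most $e^a$ values, for some $a$ with $n\le a=o(n^2)$. Put $N=\lceil\sqrt a\,\rceil$, so that
$$N=o(n),\qquad a=o(nN).$$
Choose constants $\theta$, then $m$, then $\zeta$, such that
$$\Lambda\Big(\sqrt{2\theta}+\frac2{\sqrt m}+\zeta+(\zeta\sqrt m)^{1/2}\Big)\le\frac\delta4,\qquad\frac1{m-1}+4\zeta\le\frac\theta2. \tag{8}$$
Let $K=K_0(m,\zeta)$.

**Step 1: resampling.** Run the implementation on $N$ independent inputs. Let $\omega=(W_1,\dots,W_{L-1},x^1,\dots,x^N)$, and let $\mathbf S$ list the $N$ messages entering stage $L$.

Draw $(A,\mathbf S,W)$ from its true law. Then draw $\omega^1,\dots,\omega^K$ independently from the conditional law of $\omega$ given this triple. Call the resulting law $Q$. Each pair $(\omega^k,W)$ has the true law. For each $i$, all $K$ copies produce the same output $\hat h^i$.

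Let $g^{i,k}=h_{L-1}/\sqrt n-\mu$, evaluated on input $i$ in copy $k$.

**Step 2: small spreads are unlikely.** We claim that, for a given $i$, with probability $1-o(1)$ no $m$-subset of $g^{i,1},\dots,g^{i,K}$ is regular with spread below $d-\theta$. If $L=1$, then $d=0$ and there is nothing to prove.

For $L>1$, fix an $m$-set $J$ of copies and a copy $k\in J$. Regard copy $k$ on input $i$ as the real execution of the following implementation of depth $L-1$.

- Its seed contains $W$, the other $N-1$ inputs, and auxiliary randomness.
- Its calibration contains $A$ and the other $N-1$ entries of $\mathbf S$. This takes $O(a+nN)=o(n^2)$ bits.
- Its stages are the original first $L-1$ stages.
- Its decoder knows $(A,\mathbf S,W)$. It samples the other copies and outputs $\sqrt n\big(\mu+\frac1{m-1}\sum_{k'\in J\setminus\{k\}}g^{i,k'}\big)$.

The real and sampled copies have joint law $Q$. If $J$ is regular with spread below $d-\theta$, Lemma 3 and (8) bound the distortion by $d-\theta/2$. By induction this has probability $o(1)$. A union bound over $J$ proves the claim, uniformly in $i$ by symmetry.

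**Step 3: an event of constant probability.** Let $\mathcal C_A$ be the set of at most $2^{nB_L}$ possible outputs under calibration $A$. Let $f_{i,J}$ be the function of Lemma 4 for $b$, $\mathcal C_A$ and $(g^{i,k})_{k\in J}$. Call $i$ *exceptional* if some $J$ is regular with spread at least $d-\theta$ and
$$f_{i,J}(W)\le\sqrt{d_L}-3\delta/4 .$$

By Jensen's inequality, all $K$ copies succeed on input $i$ with probability at least $\eta^K$. With probability $1-o(1)$, Lemmas 1(a) and 3 supply a regular set, Step 2 bounds its spread from below, and $|W\mu-b|\le1$. The true output of copy $k$ is $\phi(W\mu+Wg^{i,k})$. So $i$ is exceptional with probability at least $\eta^K-o(1)$.

Let $E$ be the event that all of the following hold:

- at least $\eta^KN/2$ indices are exceptional;
- $b$ satisfies the hypothesis of Lemma 4;
- for each $k$, the matrix with columns $g^{1,k},\dots,g^{N,k}$ has norm at most $C$.

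The bound on the expected number of exceptional indices, together with Lemma 1(b,c), gives $Q(E)\ge\eta^K/2-o(1)$.

**Step 4: removing calibration.** For a calibration value $\alpha$, let $\mathbf S_\alpha(\omega)$ be the messages obtained by running the first $L-1$ stages with $\alpha$ in place of $A$.

Define a law $P_\alpha$ as follows. Draw $\mathbf s$ from the law of $\mathbf S_\alpha(\omega)$. Draw $K$ independent copies of $\omega$ conditioned on $\mathbf S_\alpha(\omega)=\mathbf s$. Draw $W$ as an *independent* Gaussian matrix. Under $P_\alpha$, the event $E$ is evaluated using the $\mu$, $b$ and codebook specified by $\alpha$. Put
$$p_\alpha(\mathbf s,W)=\Pr_\omega\{A(\omega,W)=\alpha\mid\mathbf S_\alpha(\omega)=\mathbf s\}.$$
The restriction of $Q$ to $\{A=\alpha\}$ has density
$$p_\alpha^{\,1-K}\prod_{k=1}^K\mathbf 1\{A(\omega^k,W)=\alpha\}$$
with respect to $P_\alpha$. Moreover,
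$$Q\{p_A<e^{-2a}\}=\sum_\alpha\mathbb E_{P_\alpha}\big[p_\alpha\mathbf 1\{p_\alpha<e^{-2a}\}\big]\le e^{-a}.$$
Therefore
$$Q(E)\le e^{-a}+e^{2Ka}\max_\alpha P_\alpha(E). \tag{9}$$

**Step 5: concentration.** Under $P_\alpha$, condition on the $K$ copies. We may assume that the last two conditions in $E$ hold, since they do not involve $W$.

Fix a set $\mathcal I$ of at least $\eta^KN/2$ indices. For each $i\in\mathcal I$, fix a regular set $J_i$ with spread at least $d-\theta$. There are at most $2^{KN}$ such choices. Let $F=\sum_{i\in\mathcal I}f_{i,J_i}$.

For large $n$, Lemmas 2 and 4 and (8) give $\mathbb EF\ge|\mathcal I|(\sqrt{d_L}-\delta/2)$. By Cauchy–Schwarz,
$$|F(W)-F(W')|\le\Lambda\sqrt{\frac N{mn}}\Big(\sum_{i,k}|(W-W')g^{i,k}|^2\Big)^{1/2}\le\Lambda C\sqrt{\frac{NK}{mn}}\,\|W-W'\|_F .$$
If these sets witness $E$, then $F$ lies at least $\eta^KN\delta/8$ below its mean. This has probability at most $e^{-\gamma nN}$, where $\gamma>0$ does not depend on $n$ or $\alpha$. Hence $P_\alpha(E)\le2^{KN}e^{-\gamma nN}$.

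Since $a=o(nN)$, inequality (9) gives $Q(E)\to0$. This contradicts Step 3. □

### C. Proof of Theorem 1(ii)

Let $\nu_\ell=\mu_\ell/|\mu_\ell|$, or a fixed unit vector if $\mu_\ell=0$. Divide $\mathbb R$ into $n$ intervals of equal Gaussian mass. Calibration stores every $\mu_\ell$, and the interval containing each coordinate of $W_\ell\nu_{\ell-1}$. This takes $O(n\log n)$ bits.

Using a fresh part of the seed for each layer, resample each coordinate from the Gaussian law restricted to its interval. This gives a standard Gaussian vector $V_\ell$, known to all stages, with $|V_\ell-W_\ell\nu_{\ell-1}|^2/n\to0$.

Start from $\hat h_0=x$. Suppose $\hat h_{\ell-1}$ can be decoded from the incoming message, calibration and seed. Suppose also that it does not depend on $W_\ell,\dots,W_L$ or their parts of the seed, and that its distortion tends to $d=d_{\ell-1}$. Drop the index $\ell-1$ from $v,\mu,\nu,g$.

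Let $e$ be the unit vector along the component of $\hat h_{\ell-1}$ orthogonal to $\nu$. If that component vanishes, take any unit vector orthogonal to $\nu$. We claim that
$$\langle g,e\rangle\to\sqrt{v-d}. \tag{$*$}$$
For $\ell=1$ this is immediate. Otherwise, apply part (i) to the estimate $\sqrt n(\mu+te)$ for a fixed real $t$. This gives
$$v-2t\langle g,e\rangle+t^2\ge d-o(1).$$
If $v=d$, small values of $t$ of both signs prove $(*)$. If $v>d$, the choice $t=\sqrt{v-d}$ gives the upper bound in $(*)$.

For the lower bound, project $\hat h_{\ell-1}/\sqrt n-\mu$ orthogonally to $\nu$. Since $\langle g,\nu\rangle\to0$, we get $|g-te|^2\le d+o(1)$ for some random $t\ge0$. Thus $2t\langle g,e\rangle\ge t^2+v-d-o(1)$, and the arithmetic-geometric mean inequality completes $(*)$.

Choose a unit vector $e'$ orthogonal to $\nu$ and $e$, with $g\in\mathrm{span}(\nu,e,e')$ and $\langle g,e'\rangle\ge0$. The vectors $V_\ell$, $U=W_\ell e$ and $\xi=W_\ell e'$ are independent and standard Gaussian. By Lemma 1 and $(*)$, the coordinates of $h_{\ell-1}/\sqrt n$ along $\nu,e,e'$ tend to $\sqrt{1-v},\sqrt{v-d},\sqrt d$. So the true pre-activation is within $o(\sqrt n)$ of the vector $Z$ defined coordinatewise by (2).

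Stage $\ell$ computes $U$ and $Y=\mathbb E[\phi(Z)\mid V_\ell,U]$. It encodes $Y$ at rate $B_\ell$ with side information $V_\ell$. Let $\hat h_\ell$ be the reconstruction. Since $I(Y;\hat Y\mid V)\le I(U;\hat Y\mid V)$ in (3), the coding theorem gives
$$\mathbb E|\phi(Z)-\hat h_\ell|^2/n\le d_\ell+o(1).$$
By part (i), the nonnegative variable inside this expectation is at least $d_\ell-o(1)$ in probability. It therefore tends to $d_\ell$, and so does $|h_\ell-\hat h_\ell|^2/n$. □

### D. Proof of Theorem 2

Write $v=v_L$. For attainability, form $e$ from $\hat h_L$ as in Section C and output $\arg\max\Theta e$. By $(*)$, the mismatch probability tends to $P_M(d_L/v)$.

For the lower bound, consider the experiment defining $P_M$. Exchanging two coordinates of $\xi$ shows that $\arg\max U$ is a most likely label given $U$. So $P_M(r)$ is the Bayes error. It is continuous in $r$. It is also nondecreasing, because a noisier observation can be simulated from a less noisy one.

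For vectors $g_1,\dots,g_m$ with Gram matrix $\Gamma$, put
$$\Psi(\Gamma)=\mathbb E_\Theta\min_j\frac1m\sum_k\mathbf 1\{\arg\max\Theta g_k\ne j\}.$$
Ties between scores have probability zero, so $\Psi$ is continuous on Gram matrices with positive diagonal.

Under $\Gamma_s$, the $m$ labels are i.i.d. given their common Gaussian part. Their empirical frequencies are within $m^{-1/2}$ of the conditional probabilities in expected Euclidean norm. Thus $\Psi(\Gamma_s)\ge P_M(s/v)-m^{-1/2}$.

Fix $\theta\in(0,1)$. Choose $m$ large and then $\zeta$ small, so that the second condition in (8) holds and every regular set with spread $s$ has $\Psi\ge P_M(s/v)-\theta$. Append $\mu_L$ to $A$. Given $(R,A,S_L)$, draw $K=\lceil K_0/\theta\rceil$ independent copies of the hidden weights and the input. Consider their vectors $(h_L-\mathbb E_xh_L)/\sqrt n$.

With probability $1-o(1)$, repeated use of Lemma 3 divides all but a fraction $\theta$ of these vectors into regular $m$-sets. With probability $1-o(1)$, every such set has spread at least $d_L-\theta$. Otherwise the averaging decoder of Step 2 would contradict Theorem 1(i).

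All copies receive the same decision, and $\Theta$ is independent of them. Averaging their errors gives
$$\liminf p_m\ge(1-\theta)\Big(P_M\big((d_L-\theta)_+/v\big)-\theta\Big).$$
Let $\theta\to0$. Formula (5) follows because two standard normals with correlation $\sqrt{1-r}$ differ in sign with probability $\arcsin(\sqrt r)/\pi$. □

### E. Proof of Theorem 3

Put $r=\sin^2(\pi p)<1$, so that the target is $d_L\le rv_L$. By concavity,
$$d_\ell\ge\Delta(d_{\ell-1})\ge(d_{\ell-1}/v_{\ell-1})\,v_\ell .$$
So the target implies $d_\ell\le rv_\ell$ for every $\ell$. For the necessity half of (6) we may assume that $L$ is large, since otherwise the sum is bounded.

**Identity.** Here $v_\ell=1$ and $1-d_L=\prod_\ell(1-4^{-B_\ell})$. This gives (6) with $c=r$ and $C=-\ln(1-r)$.

**One ReLU layer.** We claim that
$$\Delta(d)+\tfrac12(v-d)16^{-B}\le\Phi(v,d,B)\le d+4(v-d)16^{-B}. \tag{10}$$

For the lower bound, let $X=Z-\sqrt d\,\xi$ and $\psi(t)=\mathbb E\phi(t+\sqrt d\,\xi)$. Then $Y=\psi(X)$ and $\psi(X)-\psi(-X)=\sqrt2X$. Take an admissible channel with $\mathbb E(Y-\hat Y)^2=D$, and apply it independently to $(V,U)$ and $(-V,-U)$.

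Given $V$, the two outputs carry at most $2B$ bits about $U$. Their difference estimates $\sqrt2X$ with mean squared error at most $4D$. Hence $4D\ge2(v-d)4^{-2B}$.

For the upper bound, let $\hat U$ be the optimal jointly Gaussian reconstruction of $U$ at rate $(2B-1)_+$. Put $\hat Z=\sqrt{1-v}\,V+\sqrt{v-d}\,\hat U$ and $\hat Y=\sqrt2\hat Z_+$. If $B\le\frac12$, this uses rate zero. Otherwise, symmetry under a global sign change gives
$$2I(U;\hat Y\mid V)=I(U;\hat Z_+\mid V)+I(U;\hat Z_-\mid V)\le I(U;\hat Z\mid V)+I(\hat Z_+;\hat Z_-\mid V)\le2B .$$
The last mutual information is at most one bit, because $\hat Z_+$ and $\hat Z_-$ are independent given $V$ and the sign. The same symmetry gives
$$2\mathbb E(Z_+-\hat Z_+)^2=\mathbb E\big[(Z_+-\hat Z_+)^2+(Z_--\hat Z_-)^2\big]\le\mathbb E(Z-\hat Z)^2 .$$
This proves (10).

**ReLU.** The kernel is $\kappa(c)=\big(\sqrt{1-c^2}+(\pi-\arccos c)c\big)/\pi$ (Cho and Saul, 2009). Thus $\Delta(d)<d$ for $d>0$, and
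$$\Delta(d)=d-2\lambda d^{3/2}+O(d^{5/2}),\qquad\lambda=\sqrt2/(3\pi).$$
The difference $\Delta(d)^{-1/2}-d^{-1/2}$ is bounded on $(0,1]$ and tends to $\lambda$ as $d\to0$. Hence $v_\ell^{-1/2}=(\lambda+o(1))\ell$, and $v_{\ell-1}/v_L$ is within a constant factor of $G_\ell$.

The upper bound in (10) gives $d_L\le4\sum_\ell v_{\ell-1}16^{-B_\ell}$. This proves sufficiency.

For necessity, note that $d_L$ is at least the $L$-th iterate of $\Delta$ at $d_\ell$. The $j$-th iterate is at most $v_j$. So, uniformly in $\ell\ge1$,
$$r^{-1/2}(\lambda-o(1))L\le d_L^{-1/2}\le d_\ell^{-1/2}+(\lambda+o(1))L .$$
Since $r<1$, every $d_\ell$ is $O_p(L^{-2})$. Then (10) yields
$$d_\ell\ge\big(1-O_p(1/L)\big)d_{\ell-1}+\tfrac12(1-r)v_{\ell-1}16^{-B_\ell}.$$
Iterating this inequality proves necessity.

**Centered ReLU.** Here $v_\ell=1$, and both $\Delta$ and $\Phi$ are $\chi$ times their ReLU values. Iterating the upper bound in (10) proves sufficiency.

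For necessity, strict concavity and $\Delta(1)=1$ give $\Delta(d)/d\ge\Delta(r)/r>1$ on $(0,r]$. So $d_\ell$ decreases geometrically in $L-\ell$, and $\sum_\ell\sqrt{d_\ell}=O_p(1)$. Since $\Delta(d)\ge\chi d\,e^{-O(\sqrt d)}$, iterating the lower bound in (10) gives $d_L\ge c_p\sum_\ell\chi^{L-\ell}16^{-B_\ell}$ for some $c_p>0$.

**The table.** By (6), the least uniform precision is $\log_\beta\sum_\ell G_\ell+O_p(1)$. By the arithmetic-geometric mean inequality, the average precision is at least $\frac1L\sum_\ell\log_\beta(LG_\ell)-O_p(1)$. The choice $B_\ell=\log_\beta(LG_\ell)+O_p(1)$ attains it. □

### F. Proof of Theorem 4

Notation is local to this section.

**Lower bound.** We measure information in nats. Fix the seed. The inequality we obtain is linear in entropy and error, so it can be averaged over seeds.

Let $X_t=\sqrt L\,h_t$ and $\mathcal F_t=\sigma(x,W_1,\dots,W_t)$. The increment $G_t=X_t-X_{t-1}$ is standard Gaussian and independent of $\mathcal F_{t-1}$. Put
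$$m_t=\mathbb E[X_t\mid S_t],\qquad D_t=\mathbb E|X_t-m_t|^2,\qquad\delta_t=D_t-D_{t-1}.$$
Then $D_0=0$ and $D_L\le L\,\mathbb E|h_L-\hat h|^2$.

For $j<t$, the error $X_j-m_j$ is orthogonal to $X_t-X_j$. It is also orthogonal to $m_t-m_j$, which is a function of $S_j$ and later weights. Therefore
$$D_t-D_j=\mathbb E\big|(X_t-X_j)-(m_t-m_j)\big|^2, \tag{11}$$
and in particular $\delta_t\ge0$.

Fix $t$. For $1\le T\le t$, write $j=t-T+1$ and $q_T=\mathbb E|m_t-m_{j-1}|^2$, with $q_0=0$. Expanding (11) at $j-1$ and at $j$ and subtracting gives
$$2\,\mathbb E\langle G_j,m_t\rangle=n-\delta_j+q_T-q_{T-1}.$$

A law with mean $z$ has relative entropy at least $|z|^2/2$ with respect to the standard Gaussian. Also $|z|^2/2\ge\langle z,y\rangle-|y|^2/2$ for every $y$. Apply both facts conditionally on $(S_t,\mathcal F_{j-1})$, with $y=w_T(m_t-m_{j-1})$ for a real number $w_T$. This gives
$$I(S_t;G_j\mid\mathcal F_{j-1})\ge\tfrac12w_T(n-\delta_j)+\tfrac12\big[(w_T-w_T^2)q_T-w_Tq_{T-1}\big].$$
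Choose $w_1=\frac12$ and $w_{T+1}=w_T-w_T^2$. The brackets then telescope to $w_{t+1}q_t\ge0$. By the chain rule,
$$H(S_t)\ge\sum_{j\le t}I(S_t;G_j\mid\mathcal F_{j-1})\ge\tfrac12\sum_{j\le t}w_{t-j+1}(n-\delta_j).$$
Let $\Omega_i=w_1+\dots+w_i$. Summing over $t$ gives
$$\sum_{t=1}^LH(S_t)\ge\tfrac12\Big(n\sum_{i=1}^L\Omega_i-D_L\Omega_L\Big).$$

Since $1/w_{T+1}\ge1/w_T+1$, we have $w_T\le1/(T+1)$, and so $\Omega_L\le\ln(L+1)$. In the other direction,
$$\ln\frac{i+2}2\le\ln\frac{w_1}{w_{i+1}}=-\sum_{T\le i}\ln(1-w_T)\le\Omega_i+\sum_Tw_T^2\le\Omega_i+\frac12 .$$
Hence $\sum_{i\le L}\Omega_i\ge L(\ln(L+1)-2.2)$. Average over seeds, so that $D_L\le\varepsilon nL$, and convert to bits. This proves the lower bound.

**Upper bound.** Put $\tau=\varepsilon e^{-\Lambda^2}/2$. Choose a finite partition of $\mathbb R$ for which replacing a standard normal by the mean of its cell has mean squared error at most $\tau$. Apply it entrywise to obtain $\hat W_\ell$. This uses $O_{\varepsilon,\Lambda}(1)$ bits per entry.

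Start with $\hat h_0=x$. Obtain $\hat h_\ell$ by unbiased stochastic rounding of $\hat h_{\ell-1}+\hat W_\ell u_\ell(\hat h_{\ell-1})/\sqrt L$ to the grid of step $\sqrt{\tau/L}$.

The matrix $\hat W_\ell$ has mean zero, $W_\ell-\hat W_\ell$ has mean zero given $\hat W_\ell$, and the rounding error has conditional mean zero. All cross terms therefore vanish, and
$$\mathbb E|h_\ell-\hat h_\ell|^2\le(1+\Lambda^2/L)\,\mathbb E|h_{\ell-1}-\hat h_{\ell-1}|^2+2n\tau/L .$$
So the error is at most $\varepsilon n$ at every layer.

Since $\mathbb E|h_\ell|^2\le2n$, we get $\mathbb E|\hat h_\ell|^2\le6n$. The message is thus an integer vector with average second moment at most $6L/\tau$. Its entropy is at most
$$\frac n2\log\Big(2\pi e\big(6L/\tau+\tfrac1{12}\big)\Big)=n\Big(\frac12\log L+O_{\varepsilon,\Lambda}(1)\Big).\qquad\square$$
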